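# Limits of scalable performance in multi-vehicle networks: the price of each integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansson and Tegling showed that serial consensus keeps the errors of a network of $n$th-order integrators within a graph-independent factor of their initial size in the maximum norm. We ask how small this factor can be, in the same error coordinates, when every control input is permitted, including centralized, nonlinear and open-loop ones. Let $\gamma=e^{4G/\pi}\approx3.21$, where $G$ is Catalan's constant. On long directed strings and deep undirected binary trees, the factor is at least of order $\gamma^n/n$. With gains taken from a Butterworth filter, the serial consensus bound approaches a value asymptotic to $\gamma^{n-1}/4$. No controller improves this graph-independent guarantee by more than a factor $3n$. For a uniform initial error on long directed strings, these gains are optimal up to an absolute constant. Finally, on every graph with at least two agents and a directed spanning tree, the growth rate is at least $\sqrt\gamma$ per integrator. Undirected strings attain this rate.

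## I. Introduction

Large formations can behave badly even when they are stable. Disturbances grow along vehicle strings [5], lattices lose coherence [6], and fixed high-order consensus protocols can become unstable as agents are added [7]. These limitations concern the number of agents $N$, and they arise from restrictions on the controller.

Serial consensus [2] removes the dependence on $N$ from the initial value response. For agents $x^{(n)}=u$ and a graph Laplacian $L$, its closed loop is
$$\prod_{k=0}^{n-1}\Big(\frac{d}{dt}+p_kL\Big)x=0 .$$
After treating $n=2$ in [3], Hansson and Tegling proved in [1] that, for distinct positive gains, the errors $\xi=(L^{n-1}x,L^{n-2}\dot x,\dots,x^{(n-1)})$ satisfy
$$\sup_{t\ge0}\|\xi(t)\|_\infty\le K(p)\,\|\xi(0)\|_\infty$$
on every graph. They used this to add integral action to a vehicle formation, and later extended the design to nonlinear and time-varying protocols [4]. Integrators can thus be added without losing scalability. This leaves open how much each one costs, and whether another controller would pay less.

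Existing lower bounds do not answer this question. The impossibility theorem of [8] permits nonlinear controllers but relies on local information. The role of the order is studied for consensus protocols in [9], and peaking bounds such as [10] concern linear feedback.

Here we bound the transient from below for *all* inputs. The obstruction is kinematic, so absolute measurements, global communication and unlimited actuation do not remove it. We determine the exponential growth rate in $n$ for strings and binary trees, and show that these graphs realize the smallest and largest possible rates.

The constant $\gamma$ is known from other problems. Following Gautschi and Inglese [11], Beckermann [12] found it in the conditioning of real Vandermonde and Hankel matrices. The exponential growth of $K(p)$ itself is therefore to be expected from his work. Kalyabin [13], [14] found $\gamma$ in $L^2$ extension problems and derivative inequalities on a half-line, and our Lemma 3 is an inequality of that type. The equioscillating polynomial used below is a classical Chebyshev–Markov–Bernstein construction [15]. Our main contribution is the lower bound for arbitrary network trajectories, together with its dependence on the graph.

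Section II sets up the problem and Section III gives the main results. Section IV treats vehicle strings, Section V gives numerical values, and Section VI states what remains open.

## II. Preliminaries

### A. Definitions and network model

Throughout, $n\ge2$ and $m=n-1$. The matrix $L$ is the Laplacian of a weighted graph with $N\ge2$ vertices that contains a directed spanning tree. Zero is then a simple eigenvalue, and a unique probability vector $\mu$ satisfies $\mu^\top L=0$. For $j\geq1$ we have $\operatorname{im}L^j=\ker\mu^\top$. The stochastic matrices $e^{-Lt}$ are the transition matrices of a random walk on the graph. For a row vector $z$, we write $\|z\|_1=\sum_i|z_i|$.

The agents obey $x^{(n)}=u$. The errors $\xi_k=L^{m-k}x^{(k)}$ satisfy
$$\dot\xi_k=L\xi_{k+1}\quad(0\le k<m),\qquad \dot\xi_m=u. \tag{1}$$
An initial value $\xi^0$ is *admissible* if $\xi^0_k\in\operatorname{im}L$ for $k<m$. These are exactly the values that come from a physical state. The PI-controlled formation in [1] also has the form (1), with $n=3$.

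### B. Serial consensus

Let $p_0,\dots,p_m$ be distinct, possibly complex, gains. Let $\ell_k(c)=\sum_j\ell_{kj}c^j$ be the Lagrange polynomials for these nodes. Diagonalizing the closed loop as in [1] gives
$$\xi_i(t)=\sum_{k=0}^m(-p_k)^ie^{-p_kLt}\sum_{j=0}^m(-1)^j\ell_{kj}\,\xi_j(0). \tag{2}$$
If $0<p_0<\dots<p_m$, the coefficients of $\ell_k$ alternate in sign, and $\ell_k(-1)$ has sign $(-1)^k$. Hence $\|\xi(t)\|_\infty\le K(p)\|\xi(0)\|_\infty$, where
$$K(p)=\max_{0\le i\le m}\sum_kp_k^i\,|\ell_k(-1)| .$$
This is the optimally scaled condition number of [1, Theorem 1 and Lemma 2]; see also [16].

### C. Scalable performance

**Definition 1 (Optimal amplification).** Let
$$J(L,\xi^0)=\inf_u\sup_{t\ge0}\|\xi(t)\|_\infty,$$
where $u$ ranges over all locally integrable inputs and $\xi$ solves (1) from $\xi^0$. Let $\alpha_n(L)$ be the supremum of $J(L,\xi^0)$ over admissible $\xi^0$ with $\|\xi^0\|_\infty\le1$. For a family of graphs, $\alpha_n$ is the supremum of $\alpha_n(L)$ over its members.

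Any controller with scalable performance on the family has a constant of at least $\alpha_n$. The definition does not even require the input to bring the agents to consensus.

Our main lower bound applies to graphs with the following property, a form of the cutoff phenomenon for Markov chains [17].

**Definition 2 (Sharp front).** A growing family $\{L_N\}$ has a *sharp front* if there are agents $i_N$, times $T_N>0$ and vectors $v_N\in\operatorname{im}L_N$ with $\|v_N\|_\infty\le1$ such that the rows $q_N(\tau)=e_{i_N}^\top e^{-\tau T_NL_N}$ satisfy
$$q_N(\tau)v_N\to1\quad(0<\tau<1),\qquad \|q_N(\tau)-\mu_N^\top\|_1\to0\quad(\tau>1).$$

*Directed strings* have a sharp front. Here $(Lx)_1=0$ and $(Lx)_i=x_i-x_{i-1}$ for $i\ge2$, so $\mu=e_1$. Take $i_N=N$, $T_N=N-1$ and $v_N=(0,1,\dots,1)^\top$. The walk reaches the leader after $N-1$ independent unit exponential waiting times. Both limits follow from the law of large numbers.

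*Undirected complete binary trees* with unit weights also have a sharp front. For depth $d$, start at the root and take $T_N=d$. Let $v_N$ equal $1$ at depths up to $d-\sqrt d$, and elsewhere the constant that makes its sum zero. More than half of the vertices are leaves, so $\|v_N\|_\infty\le1$. Away from the root and the leaves, the depth of the walk increases at rate $2$ and decreases at rate $1$. This gives the first limit, and shows that depth $d$ is reached at time $d+o(d)$ in probability. By then the depth process has met an independent stationary copy of itself, since the two cannot cross without meeting. Both $q_N(\tau)$ and $\mu_N$ are uniform on each level, so the coupling inequality gives the second limit.

### D. Butterworth polynomials

Put $\vartheta_l=(2l-1-m)\pi/(2m)$ and
$$B(s)=B_m(s)=\prod_{l=1}^m(s+e^{\mathrm i\vartheta_l})=\sum_{j=0}^mb_js^j .$$
Then $b_j=b_{m-j}>0$, $b_0=1$ and $B(s)B(-s)=1+(-s^2)^m$. Write $B(\mathrm iw)=\sqrt{1+w^{2m}}\,e^{\mathrm i\varphi(w)}$ with $\varphi(0)=0$. On $[0,\infty)$ the phase increases from $0$ to $m\pi/2$, and $\varphi(1/w)=m\pi/2-\varphi(w)$.

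Differentiating the phase of each factor and pairing $\pm\vartheta_l$ gives
$$\Gamma(w):=(1+w^2)\varphi'(w)=\sum_l\frac{\cos\vartheta_l}{1-\big(\frac{2w}{1+w^2}\big)^2\sin^2\vartheta_l}\ \ge\ \frac1{\sin\frac{\pi}{2m}}\ \ge\ \frac{2m}{\pi}. \tag{3}$$
In particular, $\Gamma$ is monotone on $[0,1]$ and on $[1,\infty)$.

Define the polynomial $P(c)=\sum_{k=0}^ma_kc^k$ and the function $R$ by
$$P(-s^2)=\tfrac12\big(B(s)^2+B(-s)^2\big),\qquad R(c)=\frac{P(c)}{1+c^m}.$$
Then $a_0=1$, $a_m=(-1)^m$ and $R(w^2)=\cos2\varphi(w)$. It follows that
$$|R|\le1\ \text{ on }[0,\infty),\qquad\int_0^\infty|R'(c)|\,dc=2m. \tag{4}$$

Our bounds are expressed through
$$\beta_n=\tfrac12P(-1)=\tfrac14\big(B(1)^2+B(-1)^2\big).$$
Poisson's formula and the identity $G=\int_1^\infty\frac{\ln w}{1+w^2}dw$ give
$$\ln B(1)=\frac1\pi\int_0^\infty\frac{\ln(1+w^{2m})}{1+w^2}dw=\frac{2Gm}\pi+\frac2\pi\int_0^1\frac{\ln(1+w^{2m})}{1+w^2}dw .$$
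The last term lies between $0$ and $1/(\pi m)$. Since $|B(1)B(-1)|\le2$, we obtain
$$\gamma^{m/2}\le B(1)\le e^{1/(\pi m)}\gamma^{m/2},\qquad \tfrac14\gamma^{n-1}\le\beta_n=\big(\tfrac14+O(1/n)\big)\gamma^{n-1}. \tag{5}$$

## III. Main Results

The first theorem gives an explicit initial condition from which no input avoids a large transient.

**Theorem 1.** *Let $\{L_N\}$ have a sharp front, and let $\xi_N^0=(v_N,\dots,v_N)$. For each $n\geq2$,*
$$\liminf_{N\to\infty}J(L_N,\xi_N^0)\ \ge\ \frac{\beta_n-1}{2n-1}.$$

*Proof.* Let $\alpha$ exceed the left side. Along a subsequence, there are trajectories from $\xi^0_N$ with $\sup_t\|\xi(t)\|_\infty\le\alpha$.

*Step 1: conservation laws.* For $y\le1$ and $t\ge0$, define
$$F_k(y,t)=(-1)^k\,q_N(1-y)\,\xi_k(T_Nt),\qquad 0\le k\le m .$$
Since $q_N$ is a probability vector, $|F_k|\le\alpha$. By (1),
$$\partial_tF_k+\partial_yF_{k+1}=0\qquad(k<m).$$
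As $N\to\infty$, we have $F_k(y,0)\to(-1)^k$ for $0<y<1$. For $k<m$ we have $\mu_N^\top\xi_k=0$, and so $F_k(y,t)\to0$ whenever $y<0$.

Let $\eta_0,\dots,\eta_{m-1}$ be Lipschitz functions on the quadrant $\Omega=\{y,t\ge0\}$ that vanish for $y+t\ge1$. Extend them to $y<0$ by $\eta_k(y,t)=\max(1+y,0)\,\eta_k(0,t)$. Put $\eta_{-1}=\eta_m=0$ and $\Psi_k=\partial_t\eta_k+\partial_y\eta_{k-1}$. Multiply the $k$th conservation law by $\eta_k$, sum, and integrate by parts:
$$\sum_{k<m}\int\eta_k(y,0)F_k(y,0)\,dy=-\sum_{k=0}^m\iint F_k\Psi_k\,dy\,dt .$$
By dominated convergence, the contributions from $y<0$ with $k<m$ tend to zero. The contribution from $y<0$ with $k=m$ is at most $\alpha\int|\eta_{m-1}(0,t)|dt$ in modulus. Therefore
$$\Big|\sum_{k<m}(-1)^k\!\int_0^\infty\!\eta_k(y,0)\,dy\Big|\le\alpha\Big(\sum_{k=0}^m\iint_\Omega|\Psi_k|+\int_0^\infty\!|\eta_{m-1}(0,t)|\,dt\Big). \tag{6}$$

*Step 2: test functions.* Set $r_{-1}=R$ and
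$$r_k(c)=\frac{r_{k-1}(c)-a_k}{c},\qquad 0\le k<m .$$
Since $R=P+O(c^m)$ at zero, these rational functions have no poles on $[0,\infty)$. The identity $R-P=-c^mR$ gives $r_{m-1}=a_m-R$. As $c\to\infty$, we have $cr_0(c)\to a_m-a_0$, and $cr_k(c)\to-a_k$ for $k\ge1$.

The functions $\psi_k(y,t)=r_k(y/t)/t$ therefore extend smoothly to $\Omega\setminus\{0\}$, and they are homogeneous of degree $-1$. With $c=y/t$,
$$\partial_t\psi_k=-\frac{(cr_k)'(c)}{t^2}=-\frac{r_{k-1}'(c)}{t^2},\qquad \partial_y\psi_k=\frac{r_k'(c)}{t^2}.$$
All intermediate terms now cancel:
$$\partial_t\psi_k+\partial_y\psi_{k-1}=0\quad(0<k<m),\qquad \partial_t\psi_0=\partial_y\psi_{m-1}=-\frac{R'(c)}{t^2}. \tag{7}$$

*Step 3: cutoff.* For $\varepsilon<1/4$, let $\chi$ be continuous, equal to $1$ on $[2\varepsilon,\frac12]$, zero outside $[\varepsilon,1]$, and linear on the two remaining intervals. Then $\Lambda=\int\chi(r)\,dr/r$ tends to infinity as $\varepsilon\to0$. Take $\eta_k=\chi(y+t)\psi_k$ in (6). The left side is
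$$\Lambda\Big|a_m-\sum_{k<m}(-1)^ka_k\Big|\ \ge\ \Lambda\big(P(-1)-2\big).$$

On the right side, the terms containing $\chi'$ are bounded independently of $\varepsilon$. Indeed, $|\psi_k|=O(1/(y+t))$ and $\iint_\Omega|\chi'(y+t)|/(y+t)\,dy\,dt=2$. By (7), only two other area terms remain. By (4), each equals
$$\iint_\Omega\chi(y+t)\frac{|R'(y/t)|}{t^2}\,dy\,dt=2m\Lambda .$$
The boundary term is $|a_m-1|\Lambda\le2\Lambda$. Dividing by $\Lambda$ and letting $\varepsilon\to0$ gives $2\beta_n-2\le(4m+2)\alpha$, which is the claim. ∎

The same polynomial identifies the best gains for serial consensus. For $0\le k<m$, define $c_k=w_k^2$ by $\varphi(w_k)=k\pi/2$, so that $c_0=0$. For small $\delta>0$, define the *Butterworth gains*
$$p^\delta=(\delta,\ c_1,\dots,c_{m-1},\ 1/\delta).$$

**Theorem 2.** *Over distinct positive gains,*
$$\inf_pK(p)=\lim_{\delta\to0}K(p^\delta)=\beta_n .$$
*In particular, $\alpha_n(L)\le\beta_n$ for every $L$.*

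*Proof.* Average the terms $i=0$ and $i=m$ in the definition of $K(p)$, and use (4):
$$2K(p)\ge\sum_k(1+p_k^m)|\ell_k(-1)|\ge\sum_kP(p_k)\ell_k(-1)=P(-1).$$

Now take $p=p^\delta$. Then $p_{m-k}=1/p_k$, so $\ell_{m-k}(c)=(cp_k)^m\ell_k(1/c)$. The sums for $i=0$ and $i=m$ are thus equal. The sum is convex in $i$, so the first inequality above becomes an equality. Moreover, $(-1)^kR(p_k)$ equals $1$ for $0<k<m$ and equals $R(\delta)$ for $k=0,m$. Hence
$$P(-1)=\sum_k(-1)^kR(p_k)(1+p_k^m)|\ell_k(-1)|\ge2R(\delta)K(p^\delta).$$
Since $R(\delta)\to1$, the result follows. ∎

We have $\beta_2=1\le\alpha_2$ and $\beta_3=3$, while (5) gives $\beta_n>3$ for $n\geq4$. The two theorems therefore show that every family with a sharp front satisfies
$$\frac{\beta_n}{3n}\le\alpha_n\le\beta_n. \tag{8}$$
Thus no controller improves the optimally tuned bound of [1] by more than a factor $3n$.

A favorable graph might still avoid exponential growth. The following lemma, proved in the appendix, rules this out.

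**Lemma 3.** *For every complex row vector $z$, every $\rho>0$ and every admissible $\xi^0$,*
$$\Big|\sum_{j<m}b_j\,z(\rho L)^j\xi^0_j\Big|\le2m\big(\|z\|_1+\|z(\rho L)^m\|_1\big)\,J(L,\xi^0).$$

**Theorem 4.** *For every graph with $N\ge2$ that contains a directed spanning tree,*
$$\alpha_n(L)\ge\frac{\gamma^{(n-1)/2}-1}{4\pi(n-1)} .$$

*Proof.* Take a left eigenvector $zL=\lambda z$ with $\lambda\ne0$ and $\|z\|_1=1$, and put $\rho=1/|\lambda|$. Then $z\mathbf 1=0$, and the right side in Lemma 3 is $4mJ$.

For sign vectors $\sigma_j\in\{\pm1\}^N$, set $\xi_j^0=\frac12\big(\sigma_j-(\mu^\top\sigma_j)\mathbf1\big)$ for $j<m$, and $\xi^0_m=0$. This initial value is admissible and has norm at most one. The left side in Lemma 3 is
$$\tfrac12\Big|\sum_{j<m}\sum_ib_j(\rho\lambda)^jz_i\,\sigma_{j,i}\Big| .$$
For any complex numbers $\zeta_a$, some choice of signs gives $|\sum\pm\zeta_a|\ge\frac2\pi\sum|\zeta_a|$. To see this, average $\sum_a|\operatorname{Re}(e^{\mathrm i\theta}\zeta_a)|$ over $\theta$. The left side can therefore be made at least $(B(1)-1)/\pi$, and (5) completes the proof. ∎

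## IV. Case Study: Vehicle Strings

### A. Directed strings

On a directed string, the initial condition of Theorem 1 gives every follower a unit error in each coordinate and gives the leader none. For this initial condition, the factor $1/n$ in Theorem 1 is sharp. The exponential rate also appears already on strings whose length is polynomial in $n$.

**Theorem 5.** *Let $L$ be the directed string with $N$ agents, and let $\xi^0=(v,\dots,v)$ with $v=(0,1,\dots,1)^\top$.*

*(a) If $\delta$ is small enough, depending only on $n$, serial consensus with gains $p^\delta$ satisfies*
$$\sup_{t\ge0}\|\xi(t)\|_\infty\le\frac{8\beta_n}{n-1}.$$

*(b) If $N\ge2n^4\ln(2n)$, then*
$$J(L,\xi^0)\ge\frac{\gamma^{n-1}-4n^2}{32n^3}.$$

The proof is in the appendix. By Theorem 1 and part (a), the least possible peak on long strings is $\Theta(\gamma^n/n)$. For this initial condition, a central planner with unlimited actuation gains only an absolute constant over local relative feedback.

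### B. Undirected strings

On an undirected graph the Laplacian eigenvalues are real. Serial consensus is then also stable for complex gains with positive real parts, and the feedback law is real if the set of gains is closed under conjugation. On strings, this freedom halves the exponent.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For each $n\ge2$ there are distinct gains, closed under conjugation and with positive real parts, for which serial consensus on every undirected string with unit weights satisfies*
$$\sup_{t\ge0}\|\xi(t)\|_\infty\le Cn^2\gamma^{n/2}\|\xi(0)\|_\infty .$$

The proof is in the appendix. Theorems 1, 2, 4 and 6 together identify the smallest and largest possible growth rates.

**Corollary 7.** *For every family of graphs with at least two agents and a directed spanning tree,*
$$\sqrt\gamma\le\liminf_{n\to\infty}\alpha_n^{1/n}\le\limsup_{n\to\infty}\alpha_n^{1/n}\le\gamma .$$
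*The limit is $\sqrt\gamma\approx1.79$ for undirected strings. It is $\gamma\approx3.21$ for directed strings and for undirected complete binary trees.*

## V. Numerical Examples

**Example 1 (Tuning).** The PI controller simulated in [1] has $n=3$ and $p=(\frac13,1,3)$. This gives $K(p)=\frac92+4+\frac12=9$. Here $B(s)=s^2+\sqrt2s+1$, so the Butterworth gains are $(\delta,1,1/\delta)$ and the bound tends to $\beta_3=3$. For $n=4$ we have $B(\mathrm iw)=(1-2w^2)+\mathrm iw(2-w^2)$. The gains are then $(\delta,\frac12,2,1/\delta)$, and $\beta_4=9$. Approaching these values requires one slow mode and one high gain.

**Example 2 (Growth with the order).** The table gives approximate values of the two bounds on $\alpha_n$ for directed strings.

| $n$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Lower bound for all inputs (Theorem 1) | 1.14 | 3.03 | 8.07 | 60.7 | 490 |
| Serial consensus bound $\beta_n$ (Theorem 2) | 9 | 28.3 | 89.7 | 911 | 9310 |

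## VI. Discussion and Future Directions

The performance constant of serial consensus grows exponentially with the order, and its rate cannot be improved by any controller that must work on all graphs. A smaller rate requires a restriction on the graph, and no graph with a directed spanning tree goes below $\sqrt\gamma$.

These statements concern the error coordinates of [1]. They are unaffected by scaling $L$ or by weighting $\xi_k$ with $c^k$ for some $c>0$, since both changes amount to rescaling time. Other weightings define a different problem. The lower bounds are informative mainly at higher orders, and Theorem 1 gives nothing beyond $\alpha_n\ge1$ when $n\le3$.

We have not closed the factor of order $n$ in (8). By Theorem 5(a), a lower bound of larger order on directed strings would need a different initial condition. It would also be interesting to know which rates between $\sqrt\gamma$ and $\gamma$ occur for graphs of bounded degree.

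## Appendix

### Proof of Lemma 3

Put $s_l=e^{\mathrm i\vartheta_l}$. Let $h(t)=\sum_le^{-s_lt}/B'(-s_l)$, $t\ge0$, be the impulse response of $1/B$, and let $f=h^{(m)}$. We first show that
$$f^{(j-1)}(0)=(-1)^jb_j\qquad(1\le j\le m), \tag{9}$$
$$\|f\|_{L^1}\le2m,\qquad\|f^{(m)}\|_{L^1}\le2m, \tag{10}$$
$$|f^{(j)}(t)|\le\tfrac12B(1)e^{-t/m}\qquad(j\ge0). \tag{11}$$

For (9), compare coefficients in the expansion at infinity,
$$\sum_{r\ge0}\frac{h^{(r)}(0)}{s^{r+1}}=\frac1{B(s)}=\frac{s^{-m}}{B(1/s)}=s^{-m}B(-1/s)\big(1+O(s^{-2m})\big).$$

For (10), we use the following known bound [18]. The impulse response of a stable, strictly proper, scalar rational system has $L^1$ norm at most twice the sum of its Hankel singular values. The functions $h$ and $f$ are the impulse responses of the strictly proper parts of $1/B(s)$ and $s^m/B(s)$. Both filters have order $m$ and $H_\infty$ norm one, so their Hankel singular values are at most one. Finally, $f^{(m)}=\pm h$ because $s_l^{2m}=(-1)^{m+1}$.

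For (11), differentiate $B(s)B(-s)=1+(-s^2)^m$ at $-s_l$. This gives $|B'(-s_l)||B(s_l)|=2m$. Now use $|B(s_l)|\le B(1)$ and $\operatorname{Re}s_l\ge\sin\frac{\pi}{2m}\ge1/m$.

Take any bounded trajectory from $\xi^0$ and put $g(t)=z\xi_0(\rho t)$. By (1), $g^{(j)}(t)=z(\rho L)^j\xi_j(\rho t)$ for $j\le m$. Integrate the identity
$$\frac d{dt}\sum_{j<m}(-1)^jg^{(j)}f^{(m-1-j)}=gf^{(m)}+(-1)^{m-1}g^{(m)}f$$
over $[0,\infty)$. The sum vanishes at infinity by (11). By (9) and $b_{m-j}=b_j$, its value at zero is $(-1)^m\sum_{j<m}b_jg^{(j)}(0)$. Hence (10) gives
$$\Big|\sum_{j<m}b_jg^{(j)}(0)\Big|\le2m\big(\sup|g|+\sup|g^{(m)}|\big).$$
Taking the infimum over trajectories proves the lemma. ∎

### Proof of Theorem 5

*(a)* By (2),
$$\xi_i(t)=(-1)^i\sum_kp_k^i\,\ell_k(-1)\,e^{-p_kLt}v .$$
Each entry of $e^{-p_kLt}v$ is the probability that the walk has not reached the leader by time $p_kt$. It lies in $[0,1]$ and is nonincreasing in $k$. By Abel summation, it suffices to bound the partial sums
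$$S_{i,M}=\sum_{k\le M}p_k^i\,\ell_k(-1).$$
The full sum is $S_{i,m}=(-1)^i$, and $1<8\beta_n/m$ by (5). We may therefore assume $M<m$.

Define $Q(w^2)=w\operatorname{Im}\big(B(\mathrm iw)^2\big)=w(1+w^{2m})\sin2\varphi(w)$. This is a polynomial of degree $m$ with zeros $c_0,\dots,c_{m-1}$, and
$$|Q(-1)|=\tfrac12\big(B(1)^2-B(-1)^2\big)\le2\beta_n .$$
Differentiation gives $Q'(0)=2\varphi'(0)$ and $Q'(c_k)=(-1)^k(1+c_k^m)\varphi'(w_k)$ for $k\geq1$.

As $\delta\to0$, the factor of $\ell_k(-1)$ that comes from the node $1/\delta$ tends to one. Thus $\ell_k(-1)\to-Q(-1)/\big((1+c_k)Q'(c_k)\big)$ for $k<m$, and
$$S_{i,M}\to|Q(-1)|\Big(\tfrac12D(w_0)+\sum_{k=1}^M(-1)^kD(w_k)\Big),\qquad D(w)=\frac{w^{2i}}{1+w^{2m}}\cdot\frac1{\Gamma(w)} .$$
Twice the expression in brackets equals
$$(-1)^MD(w_M)+\sum_{k<M}(-1)^k\big(D(w_k)-D(w_{k+1})\big).$$

The two factors of $D$ take values in $[0,1]$ and $[0,\frac\pi{2m}]$, by (3). Each has at most two intervals of monotonicity. So $D\le\pi/(2m)$, and its total variation is at most $2\pi/m$. The limit of $|S_{i,M}|$ is therefore at most $5\pi\beta_n/(2m)<8\beta_n/m$. There are finitely many pairs $(i,M)$, so the claim holds for small $\delta$.

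*(b)* We apply Lemma 3 with $\rho=n^2$, using $f$ a second time, now as a spatial profile. Set
$$\zeta_i=\int_{(i-2)/\rho}^{(i-1)/\rho}f(t)\,dt\quad(i\ge2),\qquad z=(0,\zeta_2,\dots,\zeta_N).$$
Extend $z$ by zeros and write $(\nabla z)_i=z_i-z_{i+1}$. For $j\ge1$, the entries of $zL^j$ sum to zero, and those with index $i\ge2$ are $(\nabla^jz)_i$. Consequently,
$$zL^jv=(\nabla^{j-1}z)_2,\qquad\|zL^m\|_1\le2\sum_{i\ge2}|(\nabla^mz)_i| .$$
With $U_0,U_1,\dots$ independent and uniform on $[0,1]$, we have
$$\rho^{j+1}(\nabla^j\zeta)_i=(-1)^j\,\mathbb E\,f^{(j)}\Big(\frac{i-2+U_0+\dots+U_j}{\rho}\Big). \tag{12}$$

By (10) and (12), $\|z\|_1\le2m$ and $\rho^m\sum_{i\geq2}|(\nabla^m\zeta)_i|\le2m$. By (11) and $B(1)\le2^m$, replacing $\zeta$ by its truncation $z$ adds at most
$$(2\rho)^m\sum_{i>N}|\zeta_i|\le m(4n^2)^me^{-(N-1)/(n^2m)}\le m$$
to the second bound. So $\|z(\rho L)^m\|_1\le6m$, and the right side in Lemma 3 is at most $16m^2J$.

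For $1\le j<m$, equations (9), (11) and (12) give
$$|z(\rho L)^jv+b_j|\le\frac{mB(1)}{2\rho}\le\frac{B(1)}{2n}.$$
Also $|zv|\le2m$, and $\sum_{j=0}^mb_j^2\ge B(1)^2/n$ by Cauchy–Schwarz. The left side in Lemma 3 is therefore at least
$$\frac{B(1)^2}{n}-2-\frac{B(1)^2}{2n}-2m\ \ge\ \frac{\gamma^m-4n^2}{2n}.$$
Since $m<n$, this proves (b). ∎

### Proof of Theorem 6

Below, $C$ denotes absolute constants.

*The semigroup.* Let $a=\operatorname{Re}\zeta>0$. Extend a vector on the string to a sequence on $\mathbb Z$ by repeated even reflection. Then $e^{-\zeta L}$ acts as convolution with the Fourier coefficients $\hat E_j$ of $E(\theta)=e^{-2\zeta(1-\cos\theta)}$.

On $[-\pi,\pi]$ we have $|E|\le e^{-4a\theta^2/\pi^2}$ and $|E'|\le2|\zeta\theta E|$. In the normalized $L^2$ norm, this gives $\|E\|\,\|E'\|\le C|\zeta|/a$. For every $\tau>0$, Cauchy–Schwarz and Parseval give Carlson's estimate
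$$\Big(\sum_{j\ne0}|\hat E_j|\Big)^2\le\frac\pi\tau\big(\tau^2\|E\|^2+\|E'\|^2\big).$$
Choose $\tau=\|E'\|/\|E\|$ and note that $|\hat E_0|\le1$. Then, uniformly in $N$,
$$\|e^{-\zeta L}\|_\infty\le C\big(|\zeta|/\operatorname{Re}\zeta\big)^{1/2}. \tag{13}$$

*The gains.* We now use the Butterworth polynomial $B_n$ of order $n$, and put
$$H(c)=\tfrac12\big(B_n(c)+(-1)^nB_n(-c)\big)=\sum_iH_ic^i .$$
The phase $\varphi_n$ of $B_n(\mathrm i\omega)$ increases from $-n\pi/2$ to $n\pi/2$. The value $H(\mathrm i\omega)$ equals $|B_n|\cos\varphi_n$ for even $n$ and $\mathrm i|B_n|\sin\varphi_n$ for odd $n$. So $H$ has $n$ simple zeros $\mathrm i\omega_k$, placed symmetrically about zero. We choose
$$p_k=1/n+\mathrm i\omega_k .$$

Let $M_k=\max(1,|\omega_k|)$. The zeros of $B_n$ have modulus one, so $\sum_k\omega_k^2=2H_{n-2}\le2\binom n2$. Hence $M_k\le n$. Applying (3) at order $n$ gives
$$|H'(\mathrm i\omega_k)|=|B_n(\mathrm i\omega_k)|\,\varphi_n'(\omega_k)\ge\frac n\pi M_k^{n-2}.$$

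*The coefficients.* Put $r=1+1/n$, and write $\|F\|_r=\sum_j|F_j|r^j$ for a polynomial $F$. Then $\|H\|_r\le B_n(r)\le eB_n(1)$. If $s$ is a zero of $H$, the $j$th coefficient of $H(c)/(c-s)$ is
$$\sum_{i>j}H_is^{i-j-1}=-\sum_{i\le j}H_is^{i-j-1},$$
where the second form requires $s\neq0$. Use the first form when $|s|\le r$ and the second otherwise. This gives
$$\Big\|\frac{H(c)}{c-\mathrm i\omega_k}\Big\|_r\le\frac{n\|H\|_r}{M_k}.$$
The polynomial $\ell_k(c)$ is this quotient evaluated at $c-1/n$ and divided by $H'(\mathrm i\omega_k)$. Hence
$$\sum_j|\ell_{kj}|\le e\pi B_n(1)M_k^{-m}.$$

Finally, $|p_k|^i\le eM_k^m$ for $i\le m$, and $|p_k|/\operatorname{Re}p_k\le2n^2$. By (13), each of the $n$ terms indexed by $k$ in (2) is at most $CnB_n(1)\|\xi(0)\|_\infty$ in norm. The estimate (5) at order $n$ completes the proof. ∎
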